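# Nonparametric Identification of Aggregate Bundle Demand without Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what market level shares of bundles reveal when no instrument is available. A random coefficients model with $J\ge2$ goods has $2^J-1$ free shares but only $J$ unobserved product characteristics. We show that the surplus shares identify the density of the random slopes, the demand function and the unobserved characteristics, up to the location and scale of utility. Prices and all other characteristics may be endogenous. The result holds for every taste distribution in a smooth class, and it allows tastes for characteristics, products and bundles to be dependent. Complementarity can therefore be told apart from correlated tastes without exogenous variation, and one linear instrumental variables regression can replace the usual completeness condition.

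## 1 Introduction

Since Berry (1994) and Berry, Levinsohn and Pakes (1995, BLP), market level demand has been identified in two steps. Shares are inverted for the unobserved product characteristics, and these are then required to be orthogonal to instruments. The instruments must both correct for endogenous prices and reveal the shape of consumer heterogeneity. For this reason the nonparametric analysis of Berry and Haile (2014) calls for $2J$ excluded variables and a completeness condition.

Dunker, Hoderlein and Kaido (2022, DHK) carry this program to the distribution of random coefficients and to the choice of bundles. They invert a subsystem of $J$ bundle shares and assume completeness. They point out that the remaining shares overidentify the model, which is useful for testing and efficiency. We ask how much those remaining shares identify *on their own*.

At given observed characteristics, the vector of bundle shares lies on a $J$-dimensional surface, parametrized by the unobserved characteristics. Endogeneity affects where on the surface a market falls, but does not move the surface. The surface is thus observed, while its parametrization is not. Our main result is that the family of these surfaces determines demand, up to the normalizations that no share data could resolve.

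This has three consequences. First, the shape of the taste distribution and the sign of average complementarity are identified without exogenous variation. Second, price counterfactuals depend on just one further number, the location of the price coefficient. One instrument, possibly binary, or a boundary restriction on that coefficient supplies it. Third, the same argument identifies the taste distribution in the multinomial BLP model from aggregate second choices.

The cost is a smoothness condition and a support condition. We need either full support of the characteristics, or an arbitrarily small open ball together with analytic demand. The latter covers mixed logit and probit models with unknown mixing distributions.

**Related literature:** The closest work, apart from DHK, is Iaria and Wang (2020). They study a mixed logit for bundles with a finite dimensional taste parameter, and treat product-market utilities as fixed effects. The ideas of learning tastes from surplus bundle shares and of exploiting analyticity appear there. Our result is nonparametric and needs no rank condition. Berry and Haile (2024) dispense with instruments for shares by using consumer level covariates, and keep nonparametric instruments for prices. Borusyak, Chen, Hull and Lei (2026) allow endogenous characteristics in market level data and identify price counterfactuals from $J$ price instruments and a faithfulness condition. These two papers do not impose linear random coefficients, and that structure is what we exchange for instruments.

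Gentzkow (2007) and Fox and Lazzati (2017) use excluded shifters, and in the first case also panel data, to separate complementarity from correlation. Allen and Rehbeck (2020) recover random slopes from an already identified demand function. Wang (2021) treats product level shares with instruments. Second choices were brought to the BLP model by Berry, Levinsohn and Pakes (2004). Our use of reflected markets adapts the "marginalization of demand" of DHK.

**Structure of the paper:** Section 2 sets up the model. Section 3 states the identification theorem, its consequences and its limits. Section 4 gives an outlook. The proofs are in the supplement.

## 2 Preliminaries

### 2.1 Model

There are $J\ge 2$ goods, and a consumer chooses a bundle $y\in\{0,1\}^J$. We suppress indices for individuals and markets. A market is described by an observed $J\times d$ matrix $X$ with rows $X_j'$, one column of which is price, and by an unobserved vector $D\in\mathbb R^J$. Utility is

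$$U_y=y'(X\beta+D)+\eta_y,\qquad \eta_0=0. \tag{2.1}$$

The tastes $\theta=(\beta,\eta)$ vary across individuals. Their distribution $\mu$ is the same in every market. We impose no exogeneity restriction on the relation between $X$ and $D$. In DHK, $D_j=X^{(1)}_j+\Xi_j$ for a further observed characteristic $X_j^{(1)}$, which we need only in Corollary 3.2(b).

**Example 1 (Two goods).** Let $\eta_{10}=\epsilon_1$, $\eta_{01}=\epsilon_2$ and $\eta_{11}=\epsilon_1+\epsilon_2+\Delta$. This is the bundle model of DHK, with bundle effect $\Delta$. Setting $\epsilon=0$ gives its pure characteristics version.

**Example 2 (Logit and probit mixtures).** Let $\eta$ be the sum of an arbitrary component $\eta^0$ and noise that is independent of $(\beta,\eta^0)$, with unknown scale $\sigma>0$. The noise in $\eta_y$ is either

- (a) $\sigma(\zeta_y-\zeta_0)$, with $\zeta_y$ i.i.d. Type-I extreme value, or
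- (b) $\sigma y'\nu$, with $\nu_j$ i.i.d. standard normal or Type-I extreme value.

Write $\|\eta\|=\max_y|\eta_y|$.

**Assumption 2.1.** We have $d\ge2$. Conditional on $\eta$, the vector $\beta$ has an infinitely differentiable density $f_\eta$. For some $\kappa>0$ and every multi-index $\gamma$,
$$E\Big[e^{\kappa\|\eta\|}\int|\partial^\gamma f_\eta(b)|\,db\Big]<\infty .$$

Let $f=E[f_\eta]$ be the density of $\beta$. If $\beta$ and $\eta$ are independent, the assumption asks that $f$ have integrable derivatives and $\eta$ an exponential moment. Then $\beta$ may be normal, lognormal or compactly supported, and $\eta$ may be discrete or degenerate. Independence is not required.

### 2.2 Structural Demand

Let $K_y(\eta)=\{v\in\mathbb R^J: y'v+\eta_y>l'v+\eta_l\ \text{for all } l\ne y\}$. Bundle shares and product shares are

$$\phi_y(x,\delta)=P\big(x\beta+\delta\in K_y(\eta)\big),\qquad s(x,\delta)=\sum_y y\,\phi_y(x,\delta).$$

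Ties have probability zero on the open dense set $\mathcal X=\{x: x'(y-l)\neq0\text{ for all }y\ne l\}$, and we assume $X\in\mathcal X$ a.s. The econometrician observes the distribution of $(X,S)$, where $S=\phi(X,D)$.

A *structure* is a pair $(\mu,D)$. Two structures with the same observable distribution can be placed on one probability space on which they share the observables. We therefore call $(\tilde\mu,\tilde D)$ *observationally equivalent* to $(\mu,D)$ if $\tilde\phi(X,\tilde D)=\phi(X,D)$ a.s.

For $c>0$, $m\in\mathbb R^d$ and $a\in\mathbb R^J$, the map

$$\beta\mapsto c\beta+m,\qquad \eta_y\mapsto c\eta_y+y'a,\qquad D\mapsto cD-Xm-a \tag{2.2}$$

multiplies all utilities by $c$, and so changes no choice. We call it a *normalization*.

We call $\mu$ *regular* if $\phi$ is real analytic on $\mathbb R^{J\times d}\times\mathbb R^J$ and $\partial s/\partial\delta'$ is everywhere positive definite.

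**Example 2 (continued).** All these models are regular if $\beta$ is bounded. With normal noise it suffices that $Ee^{\kappa|\beta|^2}<\infty$ for some $\kappa>0$. See Lemma A.5.

## 3 Identification of the Random Coefficient Density

We begin with a heuristic outline for two goods. Consider markets with $x=z/\tau$ and $\delta=u/\tau$, where $\tau$ is small. In the limit $\eta$ is negligible, and the share surface is the copula of $(z_1'\beta,z_2'\beta)$. These copulas determine $f$ up to location and scale.

The terms of higher order in $\tau$ carry information on $\eta$. For instance, the mean of $\Delta$ moves the surface at order $\tau$, whereas the covariance of $\epsilon_1$ and $\epsilon_2$ moves it only at order $\tau^2$. The difficulty is that a change in tastes may merely slide points along the surface, which cannot be observed. By rescaling, reflecting and shearing the characteristics, we show that only a normalization can do so in all markets at once.

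### 3.1 Bundle choice

**Assumption 3.1.** One of the following holds.

(i) $(X,D)$ has full support in $\mathbb R^{J\times d}\times\mathbb R^J$.

(ii) The support of $(X,D)$ contains an open ball, and $\mu$ is regular.

Both cases exclude prices that are exact functions of $D$ and the other characteristics. Something else, such as a cost shock, must move them, but it need not be observed or exogenous.

**Theorem 3.1.** *Suppose Assumptions 2.1 and 3.1 hold. Let $(\tilde\mu,\tilde D)$ be observationally equivalent to $(\mu,D)$, where $\tilde\mu$ satisfies Assumption 2.1 and, in case (ii), is regular. Then, after a normalization of $(\tilde\mu,\tilde D)$:*

*(a) $\tilde f=f$;*

*(b) $P(v\in K_y(\tilde\eta)\mid\tilde\beta=b)=P(v\in K_y(\eta)\mid\beta=b)$ for all $y$ and almost all $(v,b)$ with $f(b)>0$;*

*(c) $\tilde\phi=\phi$ on $\mathcal X\times\mathbb R^J$;*

*(d) $\tilde D=D$ a.s., provided $\phi(X,\cdot)$ is a.s. injective.*

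*Conversely, every structure that satisfies (a), (b) and $\tilde D=D$ after a normalization is observationally equivalent to $(\mu,D)$.*

The injectivity in (d) is weaker than the invertibility assumption of DHK, and regularity implies it. Under it, the theorem describes the identified set exactly. Below, "identified" always refers to the class of structures in the theorem, together with any further restriction stated.

**Corollary 3.1.** *In Example 1, under the assumptions of Theorem 3.1, the distributions of $(\beta,\epsilon_j)$ and $(\beta,\epsilon_j+\Delta)$, $j=1,2$, are identified up to a common normalization. In particular, the sign of $E[\Delta]$ is identified. If $\Delta$ is independent of $(\epsilon_1,\epsilon_2)$ given $\beta$, then the whole distribution of $\theta$ is identified up to a normalization.*

This is the conclusion of Theorem 3.4 in DHK, up to (2.2). It uses no instruments and no completeness, and $\epsilon_1,\epsilon_2$ need not be conditionally independent or identically distributed. In exchange, our smoothness and support conditions are not implied by theirs.

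**Remark 3.1.** The surplus shares are essential. For regular $\tilde\mu$, the map $\tilde s(x,\cdot)$ is a bijection onto $(0,1)^J$, as shown in the proof of Lemma A.2. Hence every regular $\tilde\mu$ fits any interior product shares with a suitable $\tilde D$.

**Remark 3.2.** The condition $d\ge2$ is necessary. Let $d=1$ and $\eta=0$, and let $H$ be any increasing bijection of $\mathbb R$. Then $\tilde\beta=H(\beta)$ and $\tilde D_j=-X_jH(-D_j/X_j)$ produce the same choices. Normal and logistic tastes, for example, cannot be distinguished.

**Remark 3.3.** Regularity cannot be dropped from Assumption 3.1(ii), even if $D$ has full support and $\theta$ is bounded. Let $\eta=0$, and let every row of $X$ lie in the open cone $\{x_{j1}>|x_j|/2\}$. Let $\beta=\beta^0+RB(1,0,\dots,0)'$, where $\beta^0$ has a smooth density supported in the unit ball, $B$ is an independent fair coin, and $R>4$. Each index $X_j'\beta$ ranks all consumers with $B=1$ above all those with $B=0$. Changing $R$ therefore transforms each index monotonically, which can be absorbed in $D_j$. Different values of $R$ are observationally equivalent, but are not related by a normalization.

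### 3.2 Prices and instruments

Let $\alpha$ be the component of $\beta$ that multiplies price.

**Corollary 3.2.** *Suppose the assumptions of Theorem 3.1 hold and $\phi(X,\cdot)$ is a.s. injective.*

*(a) If the upper endpoint of the support of $\alpha$ is known to be zero, then the shares of each market at all counterfactual prices (with $x\in\mathcal X$) are identified.*

*(b) Let $D_j=X_j^{(1)}+\Xi_j$, with $X^{(1)}_j$ observed, and let all variables below have second moments. Suppose there are observed vectors $Z_j$ such that $E[\Xi_j]=0$, $E[Z_j\Xi_j]=0$, and $\sum_j\operatorname{Cov}\big(Z_j,(X_j^{(1)},X_j')'\big)$ has rank $d+1$. Then the conclusions of Theorem 3.1 hold without any normalization.*

Part (a) uses no instrument at all. Its restriction holds, for example, when $-\alpha$ is lognormal. In part (b), exogenous non-price characteristics can serve as their own instruments. A single excluded variable is then enough, whatever the number of goods.

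### 3.3 Multinomial choice with second choices

Now let each consumer rank an outside good with utility $0$ and $J\ge2$ products with utilities $X_j'\beta+D_j+\epsilon_j$. Suppose we observe the market share of each pair of first and second choices, the outside good included.

**Corollary 3.3.** *Let Assumption 2.1 hold with $\epsilon$ in place of $\eta$, and let Assumption 3.1(i) hold. Then the distributions of $(\beta,\epsilon_j,\epsilon_k)$, $j\neq k$, are identified up to a common normalization. If the $\epsilon_j$ are independent given $\beta$, as in the BLP and pure characteristics models, so is the distribution of $(\beta,\epsilon)$.*

## 4 Outlook

When bundle shares are observed, instruments are needed only for finitely many location and scale parameters. The shape of heterogeneity is already determined by how the shares move together. Our argument passes through markets with large characteristics, which are reached either directly or by analytic continuation. It therefore gives no guarantee of good convergence rates, and estimation remains to be studied. We also leave open whether a connected support of tastes, which would exclude Remark 3.3, can replace analyticity when the characteristics are bounded.

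## A Supplement

We use the following notation. Tildes refer to the competing structure, and $\kappa$ is chosen to work for both structures.

- $\mathbf 1_j$ is the bundle consisting of good $j$ alone, and $n=2\|\eta\|$.
- $O_y=\{v:(2y_j-1)v_j>0\text{ for all }j\}$ is the open orthant of $y$.
- $\mathcal W$ is the set of smooth functions on $\mathbb R^d$ whose derivatives of all orders $\geq 0$ are integrable.
- For $z$ with one or two linearly independent rows, $\mathcal R[g](z,u)$ is the density at $-u$ of the image of $g(b)\,db$ under $b\mapsto zb$. Up to a constant, it is the integral of $g$ over $\{zb+u=0\}$, that is, a Radon transform.
- For two rows, $\mathcal F_y[g](z,u)=\int 1\{zb+u\in O_y\}g(b)\,db$. Derivatives of $\mathcal R$ and $\mathcal F_y$ are in $u$, and $\partial_1\partial_2\mathcal F_y=(-1)^{y_1+y_2}\mathcal R$.
- For a function $\chi$ with $|\chi(\eta)|\le Ce^{\kappa\|\eta\|}$, we put $h[\chi]=E[\chi(\eta)f_\eta]-E[\chi(\tilde\eta)\tilde f_{\tilde\eta}]\in\mathcal W$.

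For $g\in\mathcal W$ we have $\int\sup_{b_1,b_2}|g|\,db_3\cdots db_d\le\|\partial_{b_1}\partial_{b_2} g\|_{L^1}$ in any linear coordinates, and similarly with one coordinate. Hence $\mathcal R[g]$ and $\mathcal F_y[g]$ are smooth in $u$. Each of their derivatives is bounded, uniformly in $u$, by finitely many $L^1$ norms of derivatives of $g$. With Assumption 2.1, this justifies the Taylor expansions under expectations below.

Comparing $y$ with the bundle that differs from it only in good $j$ gives

$$K_y(\eta)\subset\{v:(2y_j-1)v_j>-n\ \text{ for all }j\}. \tag{A.1}$$

In particular, if $|v_j|>n$, then good $j$ is bought exactly when $v_j>0$.

### A.1 Auxiliary results

**Lemma A.1.** *Let $h\in\mathcal W$ vanish wherever $f$ does. Fix a multi-index $\gamma$ and the number of rows of $z$. If, for every $z$, we have $\partial^\gamma\mathcal R[h]=0$ wherever $\mathcal R[f]>0$, then $h=0$.*

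*Proof.* $\mathcal R[h]$ vanishes on the zero set of $\mathcal R[f]$. The gradient of a smooth function vanishes a.e. on the zero set of that function. Iterating, $\partial^\gamma\mathcal R[h]=0$ for almost all $u$. Fourier transformation gives $\xi^\gamma\hat h(z'\xi)=0$. Since $\hat h$ is continuous and $z$ is arbitrary, $\hat h=0$. ∎

If $\tilde f=f$, every $h[\chi]$ vanishes wherever $f$ does.

A *face* is the two-good model obtained by fixing the quantities of all goods but two. Its tastes for bundles are the corresponding differences of the $\eta_y$.

**Lemma A.2.** *Under the hypotheses of Theorem 3.1,*

$$\phi(x,\delta)\in\operatorname{cl}\,\tilde\phi(x,\mathbb R^J)\qquad\text{for all }x\in\mathcal X,\ \delta\in\mathbb R^J. \tag{A.2}$$

*Whenever (A.2) holds, the closure can be dropped at points with $s(x,\delta)\in(0,1)^J$. Moreover, every face inherits Assumption 2.1 and (A.2).*

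*Proof.* Fix $x\in\mathcal X$. A consumer chooses differently at $(x,\delta)$ and $(\bar x,\bar\delta)$ only if, for some $y\ne l$, the utilities at $(x,\delta)$ satisfy
$$|U_y-U_l|\le C(|\bar x-x||\beta|+|\bar\delta-\delta|).$$
Given $\eta$, the density of $U_y-U_l$ is bounded by an integrable function of $\eta$ that does not depend on $\delta$. So $\phi$ and $\tilde\phi$ are continuous at $(x,\delta)$, uniformly in $\delta$. In case (i), observational equivalence gives $\phi(\bar x,\bar\delta)\in\tilde\phi(\bar x,\mathbb R^J)$ on a dense set, and (A.2) follows.

By (A.1), any sequence of values of $\delta$ along which the product shares converge to a point of $(0,1)^J$ is bounded. The same is true for the competing structure, which proves the claim about the closure.

In case (ii), the positive definite Jacobian makes $s(x,\cdot)$ injective with open image. By the boundedness just shown, the image is also relatively closed in $(0,1)^J$, so it equals $(0,1)^J$. The analytic inverse function theorem gives $\phi(x,\delta)=\Gamma(x,s(x,\delta))$, with $\Gamma$ analytic on $\mathbb R^{J\times d}\times(0,1)^J$. Define $\tilde\Gamma$ likewise. The two functions agree on the support of $(X,s(X,D))$, which has nonempty interior. Hence they agree everywhere, which gives (A.2).

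A face satisfies Assumption 2.1 by Jensen's inequality. To obtain (A.2) for it, complete its two rows to a matrix in $\mathcal X$. Send the other $\delta_l$ to $+\infty$ or $-\infty$, according to the fixed quantities. The total share of bundles outside the face tends to zero under $\mu$. It then also tends to zero under $\tilde\mu$, along the approximating values supplied by (A.2). A consumer whose best bundle lies in the face makes the same choice in the two-good model, so (A.2) passes to the limit. ∎

Normalizations do not change $\tilde\phi(x,\mathbb R^J)$, and so preserve (A.2).

### A.2 Two goods

Let $J=2$, with the notation of Example 1, and put $\omega_y=(\epsilon_1+y_2\Delta,\ \epsilon_2+y_1\Delta)'$. Bundle $y$ beats its two neighbors if and only if $t=v+\omega_y\in O_y$. It then beats the opposite bundle if and only if $|t_1|+|t_2|>(-1)^{y_1+y_2}\Delta$. Thus
$$K_y(\eta)=(O_y-\omega_y)\setminus T_y,$$
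where $T_y\subset O_y-\omega_y$ is a possibly empty triangle within distance $C\|\eta\|$ of the origin.

For $z$ of rank two and $\tau>0$, write $\phi^\tau(u)=\phi(z/\tau,u/\tau)$. Then

$$\phi^\tau_y(u)=E\Big[\mathcal F_y[f_\eta](z,u+\tau\omega_y)-\tau^2\int_{T_y}\mathcal R[f_\eta](z,u-\tau v)\,dv\Big]. \tag{A.3}$$

The right side is smooth in $(\tau,u)\in\mathbb R^3$. It tends to $\mathcal F_y[f]$ as $\tau\to0$, uniformly in $u$. Define coefficients $\Lambda_{y,\gamma}(\eta)$ by

$$\Lambda_y(\lambda,\eta)=e^{\lambda'\omega_y}-(-1)^{y_1+y_2}\lambda_1\lambda_2\int_{T_y}e^{-\lambda'v}dv=\sum_\gamma\Lambda_{y,\gamma}(\eta)\lambda^\gamma. \tag{A.4}$$

For small $\lambda$, the series of absolute values is at most $Ce^{\kappa\|\eta\|}$. Put $h_{y,\gamma}=h[\Lambda_{y,\gamma}]$. By (A.3), the Taylor coefficient of $\tau^k$ in $\phi_y^\tau-\tilde\phi_y^\tau$ is

$$G_y=\sum_{|\gamma|=k}\partial^\gamma\mathcal F_y[h_{y,\gamma}]. \tag{A.5}$$

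**Lemma A.3.** *If (A.2) holds with $J=2$, then $\tilde\beta$ is distributed as $c\beta+m$ for some $c>0$ and $m\in\mathbb R^d$.*

*Proof.* Letting $\tau\to0$ in (A.2) shows that $(\mathcal F_y[f](z,u))_y$ is in the closure of the range of $(\mathcal F_y[\tilde f](z,\cdot))_y$. Copulas are continuous. Hence $(p'\beta,q'\beta)$ and $(p'\tilde\beta,q'\tilde\beta)$ have the same copula for all linearly independent $p,q\in\mathbb R^d$.

Let $F_p$ be the distribution function of $p'\beta$, and let $\tilde Q_p$ be the quantile function of $p'\tilde\beta$. Put $H_p=\tilde Q_p(F_p(p'\beta))$. Then $(H_p,H_q,H_{p+q})$ has the same bivariate marginals as $(p'\tilde\beta,q'\tilde\beta,(p+q)'\tilde\beta)$.

For any three events, $P(E_1E_2E_3)+P(E_1^cE_2^cE_3^c)$ is determined by the probabilities of the events and of their pairwise intersections. Apply this to
$$\{H_p>r\},\qquad\{H_q>\bar r\},\qquad\{H_{p+q}\le r+\bar r\}.$$
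The sum is zero, because it is zero for the second triple. Letting $r,\bar r$ range over the rationals gives $H_{p+q}=H_p+H_q$ a.s. Also $H_{tp}=tH_p$ a.s. for each $t\ne0$, by the definition of $H_p$. Hence $H_p=p'H(\beta)$ a.s., where $H(\beta)$ stacks the $H_p$ for the coordinate vectors. By the Cramér–Wold theorem, $H(\beta)$ is distributed as $\tilde\beta$.

On a set $\mathcal B$ of probability one, $p'H(b)$ is a nondecreasing function of $p'b$ for every rational $p\neq0$. So for $b,\bar b\in\mathcal B$, the vector $H(b)-H(\bar b)$ is a nonnegative multiple of $b-\bar b$. For three noncollinear points, the three multiples must be equal. Fix two points of $\mathcal B$. Since the line through them has probability zero, $H(\beta)=c\beta+m$ a.s. Finally $c>0$, because $\tilde\beta$ has a density. ∎

**Lemma A.4.** *Suppose (A.2) holds with $J=2$, and $\tilde f=f$.*

*(a) There are constants $a_1,a_2$ such that $h_{y,(1,0)}=a_1f$ and $h_{y,(0,1)}=a_2f$ for all $y$.*

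*(b) If $a_1=a_2=0$, then $h_{y,\gamma}=0$ for all $y$ and $\gamma$.*

*Proof.* Let $k\ge1$, and suppose $h_{y,\gamma}=0$ whenever $|\gamma|<k$. This is true for $k=1$. We show that (a) holds if $k=1$, and that all $h_{y,\gamma}$ with $|\gamma|=k$ vanish if $k\ge2$. Part (b) then follows by induction.

*Step 1: tangency.* Let $p_j=\mathcal R[f](z_j',u_j)$, and consider $(z,u)$ with $p_1p_2>0$. This includes all points with $\mathcal R[f](z,u)>0$. Put $C_j=\partial_j\mathcal F_{11}[f]/p_j$, so that

$$C_1=P(z_2'\beta+u_2>0\mid z_1'\beta+u_1=0),\qquad \partial_2C_1=\mathcal R[f]/p_1,$$

and symmetrically for $C_2$.

The limiting product shares $P(z_j'\beta+u_j>0)$ are interior. By Lemma A.2, for small $\tau$ there is $u^\tau$ with $\tilde\phi^\tau(u^\tau)=\phi^\tau(u)$. Uniform convergence and $p_j>0$ give $u^\tau\to u$. Therefore

$$\tau^kG+o(\tau^k)=\tilde\phi^\tau(u^\tau)-\tilde\phi^\tau(u)=\big(\partial\mathcal F[f]/\partial u'+o(1)\big)(u^\tau-u).$$

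The limiting product shares have Jacobian $\operatorname{diag}(p_1,p_2)$. So $\tau^{-k}(u^\tau-u)$ converges to $\big((G_{10}+G_{11})/p_1,\ (G_{01}+G_{11})/p_2\big)$. Substituting this limit, and using that shares sum to one, we obtain

$$G_{11}=C_1(G_{10}+G_{11})+C_2(G_{01}+G_{11}),\qquad \sum_yG_y=0. \tag{A.6}$$

*Step 2: rescaling.* Replace $(z_j,u_j)$ by $t_j(z_j,u_j)$, with $t_1,t_2>0$. This leaves $C_1$ and $C_2$ unchanged, and multiplies the term $\gamma$ in (A.5) by $t_1^{-\gamma_1}t_2^{-\gamma_2}$. These monomials are linearly independent, so (A.6) holds for each $\gamma$ separately. Fix $\gamma$, and write $h_y=h_{y,\gamma}$.

*Step 3: reflection, when $\gamma_1,\gamma_2\ge1$.* With $R=\partial^{\gamma-(1,1)}\mathcal R$, the first equation in (A.6) reads

$$R[h_{11}]=C_1R[h_{11}-h_{10}]+C_2R[h_{11}-h_{01}].$$

Reflect good 2, that is, replace $(z_2,u_2)$ by $-(z_2,u_2)$. This multiplies every $R[\cdot]$ by $(-1)^{\gamma_2-1}$, replaces $C_1$ by $1-C_1$, and preserves $C_2$. Comparing the two equations gives
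$$(1-2C_1)R[h_{11}-h_{10}]=0.$$
Where $\mathcal R[f]>0$ we have $\partial_2C_1>0$, so $C_1\ne1/2$ on a dense subset. By continuity and Lemma A.1, $h_{11}=h_{10}$. Symmetrically, $h_{11}=h_{01}$. Then $R[h_{11}]=0$, so these three functions vanish. The second equation in (A.6) gives $h_{00}=0$.

*Step 4: reflection, when $\gamma=(k,0)$.* Here $\Lambda_{y,\gamma}=(\epsilon_1+y_2\Delta)^k/k!$. So $h_{11}=h_{01}=:h^1$ and $h_{10}=h_{00}=:h^0$. Put $I^+=\partial_1^k\mathcal F_{11}$ and $I^-=\partial_1^k\mathcal F_{10}$. Since $\mathcal F_{11}+\mathcal F_{01}$ does not depend on $u_1$, the $C_2$ term in (A.6) vanishes, and

$$(1-C_1)I^+[h^1]=C_1I^-[h^0]. \tag{A.7}$$

Reflecting good 2 interchanges $I^+$ with $I^-$ and $C_1$ with $1-C_1$. Adding the reflected equation to (A.7) gives

$$(1-C_1)I^+[h^1-h^0]+C_1I^-[h^1-h^0]=0.$$

Fix $z$ and $u_1$ with $p_1>0$, and take the smallest $u_2$ at which $C_1=1/2$. It is a limit of points with $\mathcal R[f]>0$, so the last equation holds there by continuity. It yields

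$$0=(I^++I^-)[h^1-h^0]=\partial_1^{k-1}\mathcal R[h^1-h^0](z_1',u_1).$$

By Lemma A.1, $h^1=h^0=:h$. Now (A.7) says $I^+[h]=C_1(I^++I^-)[h]$. Differentiating in $u_2$, we get

$$\partial_1^{k-1}\mathcal R[h](z,u)=\rho(z_1,u_1)\,\mathcal R[f](z,u)\qquad\text{wherever }\mathcal R[f](z,u)>0, \tag{A.8}$$

where $\rho=(I^++I^-)[h]/p_1$ does not depend on $(z_2,u_2)$.

*Step 5: shearing, when $k\ge2$.* Replace $(z_2,u_2)$ by $(z_2+tz_1,u_2+tu_1)$. This preserves $\mathcal R$ and the right side of (A.8). It turns the left side into $(\partial_1-t\partial_2)^{k-1}\mathcal R[h]$, evaluated at the original point. This polynomial in $t$ is thus constant, so $\partial_2^{k-1}\mathcal R[h]=0$ wherever $\mathcal R[f]>0$. By Lemma A.1, $h=0$.

*Step 6: the case $k=1$.* Interchanging the rows of $(z,u)$ preserves $\mathcal R$. So (A.8) gives $\rho(z_1,u_1)=\rho(z_2,u_2)$ wherever $\mathcal R[f]>0$. Hence, if $f(b)>0$, the number $\rho(z_1,-z_1'b)$ does not depend on $z_1\neq0$. Given two such points $b,\bar b$, choosing $z_1\perp b-\bar b$ shows that it does not depend on $b$ either. Call it $a_1$. Every point with $\mathcal R[f](z,u)>0$ has the form $u=-zb$ with $f(b)>0$. So Lemma A.1 gives $h=a_1f$.

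The case $\gamma=(0,k)$ is symmetric. ∎

### A.3 Proof of Theorem 3.1

Apply Lemma A.3 to one face, and normalize the competing structure so that $\tilde f=f$. This is (a). Use the vector $a$ in (2.2) to arrange that $E\tilde\eta_{\mathbf 1_j}=E\eta_{\mathbf 1_j}$ for all $j$.

Apply Lemma A.4(a) to every face. For $y_j=0$, it shows that $h[\eta_{y+\mathbf 1_j}-\eta_y]$ is a constant multiple of $f$. It also shows that the constant does not change when one other coordinate of $y$ is switched. At $y=0$ the constant is zero, as integration over $b$ shows. Hence

$$h[\eta_{y+\mathbf 1_j}-\eta_y]=0\qquad\text{whenever }y_j=0. \tag{A.9}$$

For $\lambda\in O_y$, let $L_y(\lambda,\eta)=\int_{K_y(\eta)}e^{-\lambda'v}dv$. By (A.1), this is at most $\prod_je^{|\lambda_j|n}/|\lambda_j|$. We claim that, for each $y$,

$$h[L_y(\lambda,\cdot)]=0\quad\text{for a dense set of the sufficiently small }\lambda\in O_y. \tag{A.10}$$

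**Two goods.** For $\lambda\in O_y$, we have $\Lambda_y=|\lambda_1\lambda_2|L_y$. By (A.9) and Lemma A.4(b), all $h_{y,\gamma}$ vanish. Summing the series (A.4) gives (A.10).

**Three or more goods.** Take a small $\lambda\in O_y$ that is not proportional to a difference of two bundles. Choose a $J\times2$ matrix $A$ such that

- $A'\lambda=0$;
- the rows of $A$ are pairwise linearly independent;
- $A'(l-\bar l)\ne0$ for all bundles $l\ne\bar l$.

Since $J\ge3$ and $\lambda$ has no zero entry, $\lambda^\perp$ projects onto every coordinate plane. So a generic pair of columns in $\lambda^\perp$ has these properties.

Let $M$ be any $2\times d$ matrix of rank two. Let $\pi_\eta$ be the density of $M\beta$ given $\eta$, and let $\pi=E\pi_\eta$. Fix $w$ with $\pi(w)>0$, and consider the markets

$$x=AM/\tau\in\mathcal X,\qquad \delta=-Aw/\tau+v .$$

In them, $x\beta+\delta=r/\tau+v$, where $r=A(M\beta-w)$. The vector $r$ has the same distribution in both structures, and each $r_j$ has a continuous density with value $p_j>0$ at zero.

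*Step 1: product shares agree to first order.* Fix goods $j\ne k$. Each $r_l$ with $l\ne j$ equals $c_lr_j+\bar c_lr_k$, with $\bar c_l\ne0$. Let $y^\pm$ be the bundle that omits good $j$ and contains good $l\neq j$ if and only if $\pm\bar c_l>0$. Put
$$t^\pm=\eta_{y^\pm+\mathbf 1_j}-\eta_{y^\pm},\qquad N=n+\max_l|v_l|.$$

For a large constant $B$, consider the event $\{|r_j|\le\tau N,\ |r_k|\le B\tau N\}$. It has probability $O(\tau^2)$. Outside it, good $j$ is a.s. bought if and only if $r_j/\tau+v_j+t^\pm>0$, where $\pm$ is the sign of $r_k$. Indeed, if $|r_j|>\tau N$, this follows from (A.1). Otherwise $|r_k|>B\tau N$, and (A.1) forces the other quantities to be those of $y^\pm$. A Taylor expansion now gives

$$s_j=P(r_j>0)+\tau(p_jv_j+\ell_j)+O(\tau^2), \tag{A.11}$$

locally uniformly in $v$. Here
$$\ell_j=\partial_1\mathcal F_{11}\big[E(t^+f_\eta)\big]+\partial_1\mathcal F_{10}\big[E(t^-f_\eta)\big],$$
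evaluated at rows $j,k$ of $(AM,-Aw)$. By (A.9), $\ell_j$ is the same in both structures.

*Step 2: matching markets.* For small $\tau$, the product shares are interior. By Lemma A.2, there is $v^\tau$ such that the competing structure at $v^\tau$ has the same bundle shares as the true one at $v$. By (A.1), in both structures $s_j=P(r_j+\tau v_j>0)+O(\tau)$, uniformly in $v$. Since $p_j>0$, the sequence $v^\tau$ is bounded. Then (A.11) gives $v^\tau\to v$.

*Step 3: the share of bundle $y$.* A change of variables gives

$$\tau^{-2}\phi_y=E\int_{\mathbb R^2}1\{A\xi+v\in K_y(\eta)\}\,\pi_\eta(w+\tau\xi)\,d\xi .$$

By (A.1), the numbers $(2y_j-1)(A\xi)_j$ exceed $-N$ on the domain of integration. Their sum with the positive weights $|\lambda_j|$ is $\lambda'A\xi=0$. They are therefore also bounded above, and $|\xi|\le CN$. The boundary of the domain is a null set, since $A'(y-l)\ne0$ for $l\ne y$. Dominated convergence and Step 2 show that

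$$E\Big[\pi_\eta(w)\int1\{A\xi+v\in K_y(\eta)\}\,d\xi\Big]$$

is the same in both structures, for every $v$.

Multiply by $e^{-\lambda'v}=e^{-\lambda'(A\xi+v)}$, and integrate over $v$ in the orthogonal complement of the range of $A$. It follows that $E[\pi_\eta(w)L_y(\lambda,\eta)]$ is the same in both structures. In other words, $\mathcal R\big[h[L_y(\lambda,\cdot)]\big](M,-w)=0$ whenever $\pi(w)>0$. Since $M$ is arbitrary, Lemma A.1 gives (A.10).

**Conclusion.** Put $q_y(v,b)=E[1\{v\in K_y(\eta)\}f_\eta(b)]$. By (A.10), for every $\xi\in\mathbb R^d$,

$$\iint e^{-\lambda'v+i\xi'b}(q_y-\tilde q_y)(v,b)\,dv\,db=0$$

for a dense subset of an open set of $\lambda$ on which the integral converges absolutely. Continuity in $\lambda$ and uniqueness of Laplace and Fourier transforms give $q_y=\tilde q_y$ a.e. This is (b).

Since $\phi_y(x,\delta)=\int q_y(xb+\delta,b)\,db$, we get $\tilde\phi(x,\delta)=\phi(x,\delta)$ for almost all $\delta$. By continuity, this holds for all $\delta$ when $x\in\mathcal X$, which is (c). Then $\phi(X,\tilde D)=\phi(X,D)$ a.s., which gives (d). The converse follows from the same formula for $\phi_y$. ∎

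### A.4 Remaining proofs

**Proof of Corollary 3.1.** After the normalization, all $h_{y,\gamma}$ vanish. So $E[\Lambda_y(\lambda,\eta)\mid\beta]$ is identified for small $\lambda$. Setting $\lambda_2=0$ or $\lambda_1=0$ in (A.4) gives the conditional moment generating functions of $\epsilon_j$ and $\epsilon_j+\Delta$. A normalization multiplies $\Delta$ by $c>0$, so the sign of $E[\Delta]$ is identified.

Under conditional independence, the ratio of these functions gives the conditional distribution of $\Delta$. Moreover, $\Lambda_{00}(\lambda,\eta)=e^{\lambda'\epsilon}\Lambda^0(\lambda,\Delta)$, where $\Lambda^0$ is the value of $\Lambda_{00}$ at $\epsilon=0$. The function $E[\Lambda^0(\lambda,\Delta)\mid\beta]$ is now known, and equals one at $\lambda=0$. Dividing by it identifies $E[e^{\lambda'\epsilon}\mid\beta]$ near zero, and hence the distribution of $\theta$. ∎

**Proof of Corollary 3.2.** By Theorem 3.1, there is $(c,m,a)$ such that $\tilde\beta$ is distributed as $c\beta+m$,
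$$\tilde\phi(x,c\delta-xm-a)=\phi(x,\delta),\qquad \tilde D=cD-Xm-a.$$

In (a), the endpoint restriction forces the price component of $m$ to be zero. If $x$ differs from $X$ only in prices, then $xm=Xm$, so $\tilde\phi(x,\tilde D)=\phi(x,D)$.

In (b), we have $\tilde\Xi_j=c\,\Xi_j+(c-1)X_j^{(1)}-X_j'm-a_j$. Taking covariances with $Z_j$ and summing over $j$ gives $c=1$ and $m=0$. Taking means gives $a=0$. ∎

**Proof of Corollary 3.3.** The continuity argument in Lemma A.2 gives (A.2) for the shares of pairs of first and second choices. Fix $j\ne k$, and let $\delta_l\to-\infty$ for all other products. The probability that one of them is ranked first or second tends to zero in both structures. So (A.2) holds for the rankings of $\{0,j,k\}$.

Such a ranking reveals the signs of the utilities of $j$ and $k$, which is the bundle choice in Example 1 with $\Delta=0$. Lemma A.3 lets us normalize so that $\tilde f=f$, and we can also equate the means of all $\epsilon_j$. Lemma A.4 then applies to every pair. Since $\Lambda_y=e^{\lambda_1\epsilon_j+\lambda_2\epsilon_k}$ here, the conditional distribution of $(\epsilon_j,\epsilon_k)$ given $\beta$ is identified. The last claim follows. ∎

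**Lemma A.5.** *The models in Example 2 are regular if $\beta$ is bounded. With normal noise, it suffices that $Ee^{\kappa|\beta|^2}<\infty$ for some $\kappa>0$.*

*Proof.* In case (a), let $U^0$ denote utility without the noise. Then $\phi_y$ is the expectation of $e^{U_y^0/\sigma}/\sum_le^{U_l^0/\sigma}$. For $(x,\delta)$ with small imaginary part, we have $|\operatorname{Im}U^0_l/\sigma|\le\pi/4$. The integrand is then holomorphic and bounded by $\sqrt2$, so $\phi$ is analytic. The Jacobian of $s$ is $\sigma^{-1}$ times the expected conditional covariance matrix of the chosen bundle. It is positive definite, because every bundle has positive conditional probability.

In case (b), let $g$ be the density of $\sigma\nu$. Then $\phi_y=E\int_{K_y(\eta^0)}g(t-x\beta-\delta)\,dt$. The inner integral is holomorphic in $v=x\beta+\delta$. For extreme value noise, it is bounded by $2^{J/2}$ when all $|\operatorname{Im}v_j|\le\sigma\pi/4$. For normal noise, it is bounded by $e^{|\operatorname{Im}v|^2/2\sigma^2}$. Either bound gives analyticity under the stated conditions.

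Finally, $\partial s/\partial\delta'$ is the expectation of a translate of the convolution of $g>0$ with the distributional Hessian of $v\mapsto\max_y(y'v+\eta_y^0)$. This convex function is not affine along any line. Its second derivative in each direction is therefore a nonzero nonnegative measure, and the convolution is positive definite. ∎
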